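# A Short Proof from First Principles that Lions-Mercier Splitting is a Proximal Point Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space, and let $\lambda>0$. Eckstein showed that the Lions-Mercier map $G_\lambda$ is the resolvent of an explicit maximal monotone operator $S_{\lambda,A,B}$, whose zeroes yield those of $A+B$. We prove this theorem in full from the definitions. The earlier proofs known to us invoke Minty's surjectivity theorem, which is itself a special case of the result. We replace that step by one convexity inequality and one passage to the limit, using no weak topology, duality, subdifferential calculus, or existence of minimizers. The familiar composition of reflections then finishes the proof. We also recover the consequences for Spingarn's method on a closed subspace and, from its second iteration on, for the finite-dimensional convex alternating direction method with solvable subproblems.

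## 1. *Introduction*

This note gives a simpler proof of Eckstein's theorem [5], [6] that the splitting algorithm of Lions and Mercier [11], also called Douglas-Rachford splitting, is a case of the proximal point algorithm [15]. The theorem concerns two arbitrary maximal monotone operators $A$ and $B$ on a real Hilbert space. It appears below as Propositions 2, 3 and 4.

The shortest earlier proof we know has an algebraic half and an analytic half. The algebraic half writes the Lions-Mercier map as the average of the identity and a composition of two nonexpansive reflections (see [11], [10], [2]). It takes a few lines, and we keep it. The analytic half is Minty's theorem [12], which says that these reflections are defined everywhere. The same theorem is quoted in the original argument [5, Lemma 1], in the approach through inner product identities [3], and in the approach through degenerate preconditioning [4]. Section 4 shows that its content cannot be avoided.

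Our contribution is to simplify the analytic half. Its shortest proofs known to us are that of Simons and Zălinescu [16] and its relatives [13], [2], all based on the function of Fitzpatrick [7]. We use that function too, but add a different quadratic term to it. With this choice, only one coordinate of a minimizing family needs to converge, and the limiting inequality is exactly the one sought. The result, Proposition 1, is classical; only its proof is offered as new. Section 8 gives a detailed comparison.

The proof of the theorem occupies sections 2 through 5 and relies on no cited result.

## 2. *Foundations*

Throughout, $\mathcal H$ is a real Hilbert space. As in [5], an *operator* is a subset of $\mathcal H\times\mathcal H$, and sums, scalar multiples, inverses and compositions are those of multivalued maps. An operator $T$ has *full domain* if $Tx\neq\emptyset$ for every $x$. We write $\operatorname{zer}(T)=\{x\mid 0\in Tx\}$, and we treat single-valued operators as functions.

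An operator is *monotone* if any two of its members $(x,y)$, $(x',y')$ satisfy $\langle x-x',y-y'\rangle\ge0$. It is *nonexpansive* if any two satisfy $\|y-y'\|\le\|x-x'\|$; taking $x=x'$ shows that it is then single-valued. In either class, an operator is *maximal* if no other member of the class properly contains it.

The *resolvent* and the *reflection* of an operator $T$ are

$$J_T=(I+T)^{-1}=\{(x+y,\,x)\mid(x,y)\in T\},\qquad R_T=\{(x+y,\,x-y)\mid(x,y)\in T\}.$$

Thus

$$R_T=2J_T-I,\qquad J_T=\tfrac12(I+R_T).\tag{1}$$

The *proximal point algorithm* with unit steps, for a maximal monotone $T$, is the iteration $z^{k+1}=J_Tz^k$. The following change of variables goes back to Minty [12].

**Lemma 1.** $T$ is maximal monotone if and only if $R_T$ is maximal nonexpansive.

**Proof.** Apply $\|c+d\|^2-\|c-d\|^2=4\langle c,d\rangle$ with $c=x-x'$ and $d=y-y'$. This shows that $T$ is monotone exactly when $R_T$ is nonexpansive. Since $(x,y)\mapsto(x+y,x-y)$ is a bijection of $\mathcal H\times\mathcal H$, proper extensions of $T$ correspond to proper extensions of $R_T$. ■

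We will also use the identity

$$\|ty+(1-t)y'\|^2=t\|y\|^2+(1-t)\|y'\|^2-t(1-t)\|y-y'\|^2.\tag{2}$$

## 3. *Maximal Nonexpansive Mappings*

All the analysis needed for the theorem is in the next proof. The statement is a form of the Kirszbraun-Valentine theorem [9], [18].

**Proposition 1.** A nonexpansive operator $N$ on $\mathcal H$ is maximal nonexpansive if and only if it has full domain.

**Proof.** If $N$ has full domain, no proper extension of it is single-valued, so it is maximal.

Conversely, let $N$ be maximal, and hence nonempty. Fix $z\in\mathcal H$ and define $\varphi:\mathcal H\times\mathcal H\to(-\infty,+\infty]$ by

$$\varphi(x,y)=\|x-z\|^2+\sup_{(p,q)\in N}\big\{\|y-q\|^2-\|x-p\|^2\big\}.$$

The supremum is zero when $(x,y)\in N$, and by maximality it is positive otherwise. Hence $m=\inf\varphi$ is finite and nonnegative. When the squares are expanded, the terms $\|x\|^2$ cancel. So $\varphi(x,y)-\|y\|^2$ is a supremum of affine functions of $(x,y)$, and is therefore convex.

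For each $t\in(0,1)$, choose $(x_t,y_t)$ with $\varphi(x_t,y_t)\le m+t^2$. Given any $(x,y)$, evaluate $\varphi$ at $t(x,y)+(1-t)(x_t,y_t)$. The convexity just noted and (2) give

$$m\le t\,\varphi(x,y)+(1-t)(m+t^2)-t(1-t)\|y-y_t\|^2.$$

Rearranging and dividing by $t$, we obtain

$$(1-t)\|y-y_t\|^2\le\varphi(x,y)-m+t.\tag{3}$$

For $(x,y)=(x_s,y_s)$, the right side of (3) is at most $s^2+t$. Thus $\|y_s-y_t\|\to0$ as $s,t\to0$, and by completeness $y_t$ has a limit $w$.

For $(x,y)\in N$, the right side of (3) is at most $\|x-z\|^2+t$. In the limit,

$$\|y-w\|\le\|x-z\|\qquad\forall\,(x,y)\in N.$$

So $N\cup\{(z,w)\}$ is nonexpansive, and maximality gives $(z,w)\in N$. ■

Lemma 1 and Proposition 1 together give:

**Corollary 1.** $T$ is maximal monotone if and only if $R_T$ is nonexpansive with full domain.

## 4. *The Splitting Operator*

From now on, $A$ and $B$ are maximal monotone operators on $\mathcal H$, and $\lambda>0$. We do not assume that $A+B$ is maximal or has a zero. Eckstein's *splitting operator* is

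$$S=S_{\lambda,A,B}=\{(v+\lambda b,\;u-v)\mid(u,b)\in B,\ (v,a)\in A,\ v+\lambda a=u-\lambda b\}.\tag{4}$$

Multiplication by $\lambda$ or by $1/\lambda$ preserves monotonicity and proper inclusion, so $\lambda A$ and $\lambda B$ are maximal monotone. By Corollary 1 and (1), their reflections and resolvents are functions defined on all of $\mathcal H$.

**Proposition 2.** $\operatorname{zer}(S)=\{u+\lambda b\mid b\in Bu,\ -b\in Au\}$, and $J_{\lambda B}$ maps this set onto $\operatorname{zer}(A+B)$.

**Proof.** The second entry in (4) vanishes exactly when $v=u$, and the constraint then reads $a=-b$. For the last assertion, note that $J_{\lambda B}(u+\lambda b)=u$ whenever $b\in Bu$. ■

**Proposition 3.** $R_S=R_{\lambda A}R_{\lambda B}$, and $S$ is maximal monotone.

**Proof.** The two entries in (4) have sum $u+\lambda b$ and, by the constraint, difference $v-\lambda a$. Hence

$$R_S=\{(u+\lambda b,\;v-\lambda a)\mid(u,b)\in B,\ (v,a)\in A,\ v+\lambda a=u-\lambda b\}.$$

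By the definition of composition, this is $R_{\lambda A}R_{\lambda B}$. Both factors are nonexpansive with full domain by Corollary 1, so $R_S$ is too. By Corollary 1 again, $S$ is maximal monotone. ■

To see why something like section 3 is necessary, take $\lambda=1$ and $A=I$. This $A$ is maximal monotone by the easy direction of Corollary 1, since $R_I$ is the zero map. In (4) we then have $v=a=\frac12(u-b)$, so

$$S=\big\{\big(\tfrac12(u+b),\tfrac12(u+b)\big)\mid(u,b)\in B\big\}\subseteq I.$$

Maximality of $S$ forces $S=I$, which says that $I+B$ is onto. This is Minty's theorem, so every proof of Proposition 3 must either quote that theorem or in effect prove it.

## 5. *Relationship to the Lions-Mercier Algorithm*

The method of [11] iterates the map

$$G_\lambda=J_{\lambda A}(2J_{\lambda B}-I)+I-J_{\lambda B}.$$

**Proposition 4.** $G_\lambda=(I+S)^{-1}$.

**Proof.** By (1) and Proposition 3,

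$$J_S=\tfrac12\big(I+(2J_{\lambda A}-I)R_{\lambda B}\big)=J_{\lambda A}R_{\lambda B}+\tfrac12(I-R_{\lambda B})=G_\lambda.\qquad ■$$

This completes the proof of Eckstein's theorem. The Lions-Mercier iteration is the proximal point algorithm with unit steps for the maximal monotone operator $S$, and $J_{\lambda B}$ carries the zeroes of $S$ onto those of $A+B$.

## 6. *Relationship to Partial Inverses*

This section and the next recover the two applications made in [5], by essentially the same substitutions.

Let $V$ be a closed linear subspace of $\mathcal H$. Write $x=x_V+x_\perp$ for the orthogonal decomposition, and put $Qx=x_V-x_\perp$. Spingarn's method [17] iterates the resolvent of the *partial inverse*

$$T_V=\{(x_V+y_\perp,\;y_V+x_\perp)\mid(x,y)\in T\}.$$

Take $B=V\times V^\perp$, the normal cone operator of $V$. It is maximal monotone because $R_B=Q$.

**Corollary 2.** For this $B$, we have $S=Q\,(\lambda A)_V\,Q$ and $G_\lambda=Q\,J_{(\lambda A)_V}\,Q$.

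**Proof.** Given $(v,a)\in A$, the constraint in (4) has exactly one solution $(u,b)\in B$, namely $u=(v+\lambda a)_V$ and $\lambda b=-(v+\lambda a)_\perp$. Therefore

$$S=\{(v_V-\lambda a_\perp,\;\lambda a_V-v_\perp)\mid(v,a)\in A\}.$$

This is $(\lambda A)_V$ with $Q$ applied to both entries. Since $Q$ is linear and $Q^2=I$, the first identity follows, and Proposition 4 gives the second. ■

Thus $\{z^k\}$ is a Lions-Mercier sequence exactly when $\{Qz^k\}$ is a Spingarn sequence for $\lambda A$.

## 7. *The Alternating Direction Method*

Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^d$, and let $M$ be a $d\times n$ matrix. To minimize $f(x)+g(Mx)$, the alternating direction method starts from any $z^0,p^0\in\mathbb R^d$ and takes

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\big\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-z^k\|^2\big\},\\
z^{k+1}&\in\arg\min_z\big\{g(z)-\langle p^k,z\rangle+\tfrac\lambda2\|Mx^{k+1}-z\|^2\big\},\\
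p^{k+1}&=p^k+\lambda(Mx^{k+1}-z^{k+1}).
\end{aligned}$$

Its connection with Lions-Mercier splitting is due to Gabay [8]. In this section only, we use two textbook facts about a closed proper convex function $F$ on a Euclidean space [14, sections 12, 23 and 25]:

- **(a)** The conjugate $F^*$ is closed, proper and convex, and $\partial F^*=(\partial F)^{-1}$.
- **(b)** If $q$ is a convex quadratic function and $x$ minimizes $F+q$, then $-\nabla q(x)\in\partial F(x)$.

It follows that $\partial F$ is maximal monotone. Indeed, monotonicity comes from adding two subgradient inequalities. For each $w$, the function $F+\frac12\|\cdot-w\|^2$ is closed, and it is coercive because $F$ has an affine minorant by (a). It thus has a minimizer $x$, and $w-x\in\partial F(x)$ by (b). So $R_{\partial F}$ is nonexpansive with full domain, and Corollary 1 applies.

**Proposition 5.** Suppose $\{x^k\}$, $\{z^k\}$, $\{p^k\}$ satisfy the recursion above; in particular, the minima are attained. Put $h(p)=f^*(-M^{\mathsf T}p)$. Then $A=\partial h$ and $B=\partial g^*$ are maximal monotone, and

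$$p^{k+1}+\lambda z^{k+1}=(I+S_{\lambda,A,B})^{-1}(p^k+\lambda z^k)\qquad\forall\,k\ge1.$$

**Proof.** Fix $k\ge1$ and set

$$u=p^k,\qquad b=z^k,\qquad v=p^k+\lambda(Mx^{k+1}-z^k),\qquad a=-Mx^{k+1}.$$

Applying (b) to the step that produced $z^k$ gives $p^k\in\partial g(z^k)$. Hence $(u,b)\in B$ by (a).

In the same way, the step that produced $x^{k+1}$ gives $x^{k+1}\in\partial f^*(-M^{\mathsf T}v)$. Hence $h(v)$ is finite and $h(p)\ge h(v)+\langle a,p-v\rangle$ for all $p$, so $(v,a)\in A$. In particular $h$, like $g^*$, is closed, proper and convex, so $A$ and $B$ are maximal monotone.

Since $v+\lambda a=u-\lambda b$, definition (4) shows that $J_S$ sends $u+\lambda b=p^k+\lambda z^k$ to

$$v+\lambda b=p^k+\lambda Mx^{k+1}=p^{k+1}+\lambda z^{k+1}.\qquad ■$$

This identity does not need the qualification conditions assumed in [5]. A condition of that kind is still needed to conclude that every minimizer of the dual objective $h+g^*$ is a zero of $A+B$.

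## 8. *Relationship to Earlier Proofs*

The proof in [5] quotes Minty's theorem and then makes three separate calculations: one for the monotonicity of $S$, one for its maximality, and one for its resolvent. The identity $R_S=R_{\lambda A}R_{\lambda B}$ replaces all three. This saving is known. The composed reflections occur in [11], and their interpretation as an operation on monotone operators is due to Lawrence and Spingarn [10]. For a reader who takes Minty's theorem as given, sections 4 and 5 are the standard argument.

The comparison therefore rests on Proposition 1. The closest earlier argument is that of Simons and Zălinescu [16], reproduced in [1]. For a maximal monotone $T$, it uses the Fitzpatrick function

$$F_T(u,b)=\langle u,b\rangle-\inf_{(u',b')\in T}\langle u-u',b-b'\rangle$$

and solves $0\in u+Tu$ in four steps.

1. Show that $F_T(u,b)+\frac12\|u\|^2+\frac12\|b\|^2$ has a minimizer $(\bar u,\bar b)$, using the existence theorem for coercive lower semicontinuous convex functions.
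2. Apply the subdifferential sum rule at the minimizer.
3. Deduce from the subgradient inequality and maximality that a second point, $(-\bar b,-\bar u)$, lies in $T$.
4. Substitute that point back into the inequality to obtain $\bar u+\bar b=0$.

In our proof, take $N=R_T$, $z=0$ and $(x,y)=(u+b,u-b)$. Then

$$\tfrac14\varphi(x,y)=F_T(u,b)+\tfrac14\|u-b\|^2,$$

which is their function with $\frac14\|u+b\|^2$ removed. The remaining quadratic involves only $y$. As a result, the point that we adjoin to $N$ has the prescribed first coordinate from the outset, so the auxiliary point of step 3 and the whole of step 4 disappear.

For the same reason, only $y_t$ has to converge, and we never evaluate $\varphi$ at a limit. We need no semicontinuity, no minimizer, and not even a bound on $x_t$. The single inequality (3) does the work of both theorems used in steps 1 and 2. The way it yields convergence is modelled on the classical proof of the projection theorem.

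Reich and Simons [13] introduced an analogue of the Fitzpatrick function for nonexpansive maps, and the supremum in $\varphi$ is essentially their function. Their proof of the extension theorem uses Fenchel duality, as does the proof of Minty's theorem in [2, Theorem 21.1]. Inequality (3) takes the place of that step as well.

## 9. *Conclusion*

For arbitrary maximal monotone operators on a real Hilbert space, Eckstein's theorem reduces to two facts. Maximal nonexpansive operators are exactly the nonexpansive maps defined everywhere, and such maps are closed under composition. The second fact is immediate, and the first follows by using inequality (3) twice. Beyond inner product algebra, the only property of the space that the proof uses is completeness.
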